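# Estimation of analytic functions: the region of observation and the exponent four

Claude

*Autonomous unpublished manuscript*

An analytic function of $d$ variables is observed in Gaussian white noise on a region $D$. If $D$ is an interval, the minimax $L_p$ risk changes its order at $p=4$. We ask whether another region can move this exponent. No bounded Lipschitz region can raise it or remove the iterated logarithm which appears at $p=4$. For every convex body the exponent is exactly 4, and for all finite $p$ the order of the risk lies between those for the ball and the cube. A plane convex body has the $L_4$ rate of the disc if and only if its boundary has curvature of finite entropy.

*AMS subject classifications:* 62G05, 62G20, 41A17, 42C05.

*Keywords and phrases:* Minimax bounds, Analytic functions, Christoffel function, Convex bodies.

## 1 Introduction

This paper is about the number 4 in Ibragimov's minimax bounds for analytic functions [1].

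Let $D\subset R^d$ be a bounded set of positive measure, and let $G\subset C^d$ be a bounded domain containing its closure. The class $\mathbf F$ consists of the functions which are analytic in $G$, bounded there by $M$, and real on $D$. We observe
$$dX_\varepsilon(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in D,$$
where $dW$ is white noise and $f\in\mathbf F$. Put
$$\Delta_p=\inf_{\hat f}\sup_{f\in\mathbf F}\mathbf E_f\|\hat f-f\|_{L_p(D)},\quad 1\le p<\infty,\qquad L=\ln(1/\varepsilon).$$
For an interval, Theorem 2.1 of [1] states that as $\varepsilon\to0$
$$\Delta_p\asymp\varepsilon L^{1/2}\ \ (p<4),\qquad \Delta_4\asymp\varepsilon L^{1/2}(\ln L)^{1/4},\qquad \Delta_p\asymp\varepsilon L^{1-2/p}\ \ (p>4).$$

The exponent 4 comes from the behaviour of the Legendre polynomials near the ends of the interval. It is absent when the signal is observed on the whole line [3]. Since it is a boundary effect, one might expect the shape of the boundary to change it.

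**Problem.** Can a well chosen region keep the rate $\varepsilon L^{d/2}$ up to $p=4$ or beyond? Can an irregular convex region lose this rate before $p=4$? What property of the region determines the risk at $p=4$?

The answer to the first question is no for all Lipschitz regions (Section 3), and on the line for all bounded sets of positive measure (Section 4). The answer to the second is also no (Section 5). We answer the third for plane convex bodies (Section 6).

According to [1], multidimensional analogues of the interval theorem are proved in [2]. I have not seen that paper, and I claim nothing new for the cube or the ball, whose orthogonal polynomials are explicit.

Our problem reduces to integrals of the reciprocal Christoffel function of $D$. Its maximum is estimated in [4], [5]. Its pointwise order on plane convex bodies was found by Prymak [6]. Its limit inside a symmetric convex body is given by Huang [7], in terms of the equilibrium density computed in [8]. These works do not give the integral bounds below. Borrowed ideas are credited where they are used.

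Throughout, $c,C$ are positive constants which may depend on $D,G,M,p$ and may change from line to line. The parameter $\varepsilon$ is small and the degree $N$ is large.

## 2 Reduction to polynomials

Let $\Pi_N$ be the space of real polynomials of total degree at most $N$, with a basis $\{p_j\}$ orthonormal in $L_2(D)$. Put
$$\Lambda_N(x)=\sum_jp_j^2(x)=\max_{P\in\Pi_N}\frac{P^2(x)}{\int_DP^2},\qquad \rho_N=N^{-d}\Lambda_N,\qquad I_q(N)=\int_D\rho_N^q\,dx.\tag{2.1}$$
An affine change of variables multiplies $I_q$ by a constant.

We use three classical facts about a polynomial $R$ of one variable and degree at most $m$ (see [9], [10]):
$$\max_{[-1,1]}|R|\le Cm^2\int_{-1}^1|R|,\qquad |R(0)|\le Cm\int_{-1}^1|R|,\tag{2.2}$$
$$|R(z)|\le e^{Cm\sqrt h}\max_{[-1,1]}|R|\quad\text{if }\operatorname{dist}(z,[-1,1])\le h,\tag{2.3}$$
$$\Lambda_m(t)\asymp m(1-t^2+m^{-2})^{-1/2}\quad\text{on }D=[-1,1].\tag{2.4}$$
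On parallelepipeds we apply them one variable at a time. Enlarging $D$ decreases $\Lambda_N$, so comparison with a cube gives $\rho_N\ge c$ on $D$.

**Lemma 2.1** *There is $a>0$ such that for $N=\lfloor aL\rfloor$*
$$\Delta_p\ge c\,\varepsilon N^{d/2}I_{p/2}(N)^{1/p}.$$
*If $D$ is a convex body, the reverse inequality holds with another constant for $N=\lceil bL\rceil$, where $b$ is sufficiently large.*

**Proof** Let $Z=\sum\xi_jp_j$ with independent standard Gaussian $\xi_j$. Moments of a Gaussian vector in a normed space are equivalent, so
$$\mathbf E\|Z\|_p\asymp(\mathbf E\|Z\|_p^p)^{1/p}\asymp N^{d/2}I_{p/2}(N)^{1/p}.$$

*Lower bound.* The Remez inequality [11] and (2.3) give $\sup_G|P|\le A^N\|P\|_2$ on $\Pi_N$, with some constant $A$. Choose $a$ so that $A^N\le\varepsilon^{-1/2}$, and give $f$ the prior law of $\varepsilon Z$. The centred posterior law is that of $\varepsilon Z/\sqrt2$. By symmetry and the triangle inequality, every estimator has Bayes risk at least $\varepsilon\mathbf E\|Z\|_p/\sqrt2$.

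It suffices to consider estimators with $\|\hat f\|_p\le2M|D|^{1/p}$, since a larger value can be replaced by zero. The event $\varepsilon Z\notin\mathbf F$ implies $\sum\xi_j^2>M^2/\varepsilon$, where the sum has $O(L^d)$ terms. This event therefore contributes only $O(e^{-c/\varepsilon})$ to the Bayes risk.

*Upper bound.* By the Bernstein–Walsh–Siciak theorem [12], every $f\in\mathbf F$ is within $Ce^{-cN}$ of some $P\in\Pi_N$, uniformly on $D$. The constants are independent of $f$ by the uniform boundedness principle. Take $\hat f=\sum p_j\int p_j\,dX_\varepsilon$. Its random term is $\varepsilon Z$. Its bias at $x$ is at most
$$|f(x)-P(x)|+\Lambda_N^{1/2}(x)\|f-P\|_2\le C\varepsilon\Lambda_N^{1/2}(x)$$
when $b$ is large. ∎

The next lemma is the source of the lower bounds in Sections 3 and 4.

**Lemma 2.2** *Let $u$ be a nonvanishing vector function with $\int uu^Td\mu=I$, and let $B$ be an invertible matrix. Then*
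$$2\ln|\det B|\le\int|u|^2\ln\frac{|Bu|^2}{|u|^2}\,d\mu.$$

**Proof** The left side equals $\operatorname{tr}\ln(B^TB)=\int\langle\ln(B^TB)u,u\rangle\,d\mu$. Apply Jensen's inequality to the spectral measure of $B^TB$ at $u/|u|$. ∎

## 3 Lipschitz regions

**Theorem 3.1** *Let $D$ be the closure of a bounded Lipschitz domain in $R^d$. Then*
$$\Delta_4\ge c\,\varepsilon L^{d/2}(\ln L)^{1/4},$$
*and for every $p>4$ there is $\gamma>0$ such that $\Delta_p\ge c\,\varepsilon L^{d/2+\gamma}$.*

The eigenvalues of the operator $x\cdot\nabla$ on polynomials do not depend on $D$. We show that their size forces some bounded polynomials to have large gradients, and that large gradients force $\rho_N$ to be large.

**Proof** Put
$$n=\lfloor N^{1/4}\rfloor,\qquad\delta=n^{-1/2},\qquad\rho=\rho_N,\qquad\|P\|=\max_D|P|.$$
For $S\subset D$ let $S^\delta$ be the set of points of $D$ within distance $\delta$ of $S$.

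We use two properties of $D$. The layer of width $h$ along its boundary has measure at most $Ch$. Every point of $D$ is a vertex of a parallelepiped which lies in $D$ and is congruent to a fixed one. The second property, with (2.2) and (2.3), gives for $P\in\Pi_m$
$$\|P\|^2\le Cm^{2d}\int_DP^2,\qquad |P(z)|\le e^{Cm\sqrt h}\|P\|\quad\text{if }z\in C^d,\ \operatorname{dist}(z,D)\le h.\tag{3.1}$$
By Cauchy's inequalities, the first and second derivatives of $P$ on $D$ are at most $Cm^2\|P\|$ and $Cm^4\|P\|$.

Let $r=\max(1,\operatorname{diam}D)$ and let $T_m$ be the Chebyshev polynomial. For $x\in D$ and $0<s\le1$ put
$$U_{x,m,s}(y)=\frac{T_m\big(1+(s^2-|y-x|^2)/r^2\big)}{T_m(1+s^2/r^2)}.$$
This polynomial has degree $2m$. It equals 1 and has zero gradient at $x$. It is bounded by 1 on $D$, and by $2e^{-cms}$ at the points of $D$ with $|y-x|\ge s$.

**1. The determinant.** Let $K=\dim\Pi_n$. By the Kiefer–Wolfowitz theorem [13] there is a probability measure $\nu$ on $D$ with the following property. A basis $\{q_j\}$ of $\Pi_n$ orthonormal in $L_2(\nu)$ satisfies $\sum q_j^2\le K$ on $D$, with equality on the support of $\nu$. Thus the vector $v=K^{-1/2}(q_1,\dots,q_K)^T$ satisfies
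$$|v|\le1\ \text{ on }D,\qquad|v|=1\ \text{ on }\operatorname{supp}\nu,\qquad K\int vv^Td\nu=I.$$
Put
$$\beta(x)=n^{-1}\max\{|\nabla P(x)|:\ P\in\Pi_n,\ \|P\|\le1\}.$$
Then $\beta\le Cn$ on $D$.

We have $(x\cdot\nabla)v=Av$ for a constant matrix $A$. Its eigenvalues are the degrees $|\alpha|$ of the monomials in $\Pi_n$, and their mean is $nd/(d+1)$. Since $\|e\cdot v\|\le1$ for every unit vector $e$, we have $|Av(x)|\le Cn\beta(x)$. At a point of $\operatorname{supp}\nu$ interior to $D$, the function $|v|^2$ has a maximum, so $v\cdot Av=0$ there.

Let $Y$ be the set of points of $D$ within $2C_1n^{-1/4}$ of the boundary, where $C_1$ is fixed in Lemma 3.3. Apply Lemma 2.2 with $\mu=K\nu$ and $B=I+A/(nt)$, $t\ge1$. We obtain
$$\frac ct\le\frac2K\sum_{|\alpha|\le n}\ln\Big(1+\frac{|\alpha|}{nt}\Big)\le\int_{D\setminus Y}\ln\Big(1+\frac{C\beta^2}{t^2}\Big)d\nu+C\nu(Y)\ln n.\tag{3.2}$$
It remains to bound both $\nu$ and $\beta$ by $\rho$.

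**2. The measure $\nu$.** We count polynomials concentrated near a given set, in the manner of Landau [14].

**Lemma 3.2** *For every closed $S\subset D$ we have $\nu(S)\le C\int_{S^\delta}\rho\,dx$.*

**Proof** Suppose $\nu(S)>0$ and put $m=\lceil K\nu(S)/2\rceil$. For a subspace $E\subset R^K$ of dimension less than $m$,
$$K\int_S|\operatorname{proj}_Ev|^2d\nu\le\dim E<K\nu(S)/2.$$
Hence $\operatorname{dist}(v(x),E)\ge2^{-1/2}$ for some $x\in S\cap\operatorname{supp}\nu$.

Choose $x_1,\dots,x_m\in S\cap\operatorname{supp}\nu$ to maximize the volume spanned by the vectors $v(x_i)$. This volume is positive. Each vector is at distance at least $2^{-1/2}$ from the span of the others, since otherwise an exchange would increase the volume. So there are $P_i\in\Pi_n$ with $P_i(x_j)=\delta_{ij}$ and $\|P_i\|\le\sqrt2$.

Put $g_i=P_iU_{x_i,n,\delta}$. Then $g_i\in\Pi_{3n}$, $g_i(x_j)=\delta_{ij}$, $\|g_i\|\le\sqrt2$, and $|g_i|\le3e^{-c\sqrt n}$ on $D\setminus S^\delta$.

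Let $k=\lfloor N/(3n+1)\rfloor$. Consider the subspace $V\subset\Pi_N$ of all polynomials
$$F=\sum_{i=1}^mg_i^kR_i,\qquad R_i(y)=\sum_{|\alpha|<k}r_{i\alpha}(y-x_i)^\alpha.$$
The terms with $j\ne i$ vanish at $x_i$ to order $k$. Hence $R_i$ is the Taylor polynomial of $F/g_i^k$ at $x_i$, and
$$\dim V=m\dim\Pi_{k-1}\ge c\,\nu(S)N^d.$$

On a complex polydisc of radius $cn^{-2}$ about $x_i$, (3.1) and the Schwarz lemma give $|g_i|\ge1/2$ and $|F|\le C^k\|F\|$. Cauchy's inequalities yield $|r_{i\alpha}|\le n^{Ck}\|F\|$. Consequently
$$|F|\le n^{Ck}e^{-ck\sqrt n}\|F\|\quad\text{on }D\setminus S^\delta.$$
By the first inequality in (3.1), for large $N$ every $F\in V$ satisfies $\int_{S^\delta}F^2\ge\frac12\int_DF^2$. Summing over an orthonormal basis of $V$, we get $\int_{S^\delta}\Lambda_N\ge\frac12\dim V$. ∎

**3. The function $\beta$.**

**Lemma 3.3** *Let $C_1$ be a sufficiently large constant. If $x\in D$, $\operatorname{dist}(x,\partial D)\ge C_1n^{-1/4}$ and $|x'-x|\le(1+\sqrt d)\delta$, then $\rho(x)\ge c\beta(x')$.*

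**Proof** Since $\rho\ge c$, we may assume $\beta(x')>1$. Let $P$ attain the maximum in the definition of $\beta(x')$. Put $s=\frac12C_1n^{-1/4}$ and
$$H(y)=P(y+x'-x)\,U_{x,n,s}(y).$$
If $|y-x|\le s$, then $y+x'-x\in D$, so $|H(y)|\le1$. At the other points of $D$, (3.1) gives $|H|\le2\exp(Cn^{3/4}-cns)$, which is at most 1 when $C_1$ is large. Thus $H\in\Pi_{3n}$, $\|H\|\le1$ and $|\nabla H(x)|=b$, where $b=n\beta(x')$ lies between $n$ and $Cn^2$.

Rotate the axes so that $\partial_1H(x)=b$. The bound on second derivatives shows that $\partial_1H\ge b/2$ on the ball $|y-x|\le\eta=cn^{-3}$.

By (2.4) there is a polynomial $R_1$ of degree at most $N/(9n)$ with
$$R_1(H(x))=1,\qquad\int_{-1}^1R_1^2\le Cn/N.$$
Put $m=\lfloor N/(3d+3)\rfloor$. For $j\ge2$ there is likewise a polynomial $R_j$ of degree at most $m$ with $R_j(x_j)=1$ and $\int_{x_j-r}^{x_j+r}R_j^2\le C/N$. The polynomial
$$F(y)=R_1(H(y))\,R_2(y_2)\cdots R_d(y_d)\,U_{x,m,\eta}(y)$$
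belongs to $\Pi_N$, and $F(x)=1$.

Integrating first in $y_1$, we find that the integral of $F^2$ over the ball is at most $Cn/(bN^d)$. On the rest of $D$, (2.2) gives $F^2\le N^Ce^{-cN\eta}$. This is negligible because $N\eta\ge cN^{1/4}$. Now (2.1) gives $\Lambda_N(x)\ge cN^db/n$. ∎

**4. Conclusion.** Cover $D\setminus Y$ by those cubes $Q$ of a grid of side $\delta$ which meet it. By Lemma 3.3, $\rho\ge c\sup_Q\beta$ on $Q^\delta$. By Lemma 3.2,
$$\int_Q\ln(1+C\beta^2/t^2)\,d\nu\le C\int_{Q^\delta}\rho\ln(1+\rho^2/t^2)\,dx.$$
The sets $Q^\delta$ have bounded overlap. Lemma 3.2 also gives
$$\nu(Y)\le C|Y^\delta|^{1/2}\|\rho\|_2\le Cn^{-1/8}\|\rho\|_2.$$
Insert these bounds in (3.2). Either $\|\rho\|_2\ge n^{1/100}$, or the last term of (3.2) is $o(n^{-1/9})$ and
$$\int_D\rho\ln\Big(1+\frac{\rho^2}{t^2}\Big)dx\ge\frac ct\qquad\text{for }1\le t\le n^{1/9}.\tag{3.3}$$
For $2\le q<3$ we have $\int_0^\infty t^{q-2}\ln(1+\rho^2/t^2)\,dt=C_q\rho^{q-1}$. Therefore (3.3) implies
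$$I_q(N)\ge c\int_1^{n^{1/9}}t^{q-3}\,dt.$$
In both cases $I_2(N)\ge c\ln N$, and $I_q(N)$ grows at least as a positive power of $N$ when $2<q<3$. Hölder's inequality extends the last statement to $q\ge3$. Lemma 2.1 completes the proof. ∎

**Remark 3.1** The exponent is explained by (3.3). Its right side is $1/t$ for every Lipschitz region, and the integral $\int dt/t$ corresponds to $q=2$, that is, to $p=4$.

## 4 Arbitrary sets on the line

In dimension one the bound at $p=4$ needs no regularity. The set may, for example, be nowhere dense.

**Theorem 4.1** *Let $D\subset R^1$ be a bounded measurable set of positive measure. Then*
$$\Delta_4\ge c\,\varepsilon L^{1/2}(\ln L)^{1/4}.$$

**Proof** We may assume $D\subset[1,2]$. Write $\Lambda=\Lambda_N$. We must show that $\int_D\Lambda^2\ge cN^2\ln N$, so we may also assume $\int_D\Lambda^2\le N^3$.

On the real line $\Lambda\ge p_0^2\ge1$, where $p_0$ is the constant orthonormal polynomial. Hence $\Lambda=|Q|^2$, where $Q$ has degree $N$ and its zeros $\zeta_j$ lie in the lower half-plane. Write $Q=\Lambda^{1/2}e^{-i\varphi}$ and
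$$\omega(x)=\varphi'(x)=\sum_j\frac{|\operatorname{Im}\zeta_j|}{|x-\zeta_j|^2},\qquad k(x,y)=\frac{\sin(\varphi(y)-\varphi(x))}{y-x}.$$
The reproducing kernel identity for the de Branges space of $Q$ [15] reads $\int_{-\infty}^\infty k^2(x,y)\,dx=\pi\omega(y)$.

For fixed real $x$, the function $\Lambda^{1/2}(y)k(x,y)$ is a real polynomial in $y$ of degree less than $N$. Thus (2.1) gives
$$\omega^2(x)\le\int_D\Lambda(y)k^2(x,y)\,dy.$$
Integrating over the line, we get $\int\omega^2\le\pi\int_D\Lambda\omega$. The Cauchy–Schwarz inequality then yields
$$\int_D\Lambda\omega\le\pi\int_D\Lambda^2.\tag{4.1}$$

We now bound the left side from below. Apply the formula $\int_0^\infty\ln(1+z^2t^2)\,t^{-2}dt=\pi z$, valid for $\operatorname{Re}z>0$, with $z=i/(x-\zeta_j)$. Summing the real parts gives
$$2\pi x\,\omega(x)=\int_0^\infty\ln\frac{\Lambda(x+\sigma x)\Lambda(x-\sigma x)}{\Lambda^2(x)}\,\frac{d\sigma}{\sigma^2}.$$
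Put $\Phi(s)=\int_D\Lambda(x)\ln\big(\Lambda(sx)/\Lambda(x)\big)dx$. Then
$$2\pi\int_Dx\Lambda\omega\,dx=\int_0^\infty\big(\Phi(1+\sigma)+\Phi(1-\sigma)\big)\frac{d\sigma}{\sigma^2}.\tag{4.2}$$

The map $P(x)\mapsto P(sx)$ has determinant $s^{N(N+1)/2}$ on $\Pi_N$. By Lemma 2.2,
$$\Phi(s)\ge N(N+1)\ln|s|.$$
Since $\Lambda\ge1$ and $\int_D\Lambda=N+1$, Jensen's inequality also gives
$$\Phi(s)\ge-\int_D\Lambda\ln\Lambda\ge-CN\ln N.$$
For $N^{-1/2}\le\sigma\le1/2$, use the first bound at $1+\sigma$ and the second at $1-\sigma$. Their sum is at least $cN^2\sigma$. For all other $\sigma$ use the first bound twice; the function $\sigma^{-2}\ln|1-\sigma^2|$ is integrable. So (4.2) is at least $cN^2\ln N$. Apply (4.1) and Lemma 2.1. ∎

## 5 Convex regions

**Theorem 5.1** *For every convex body $D\subset R^d$*
$$\begin{aligned}
&\Delta_p\asymp\varepsilon L^{d/2},&&1\le p<4,\\
&c\,\varepsilon L^{d/2}(\ln L)^{1/4}\le\Delta_4\le C\varepsilon L^{d/2}(\ln L)^{d/4},\\
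&c\,\varepsilon L^{(d+1)/2-2/p}\le\Delta_p\le C\varepsilon L^{d(1-2/p)},&&4<p<\infty.
\end{aligned}$$
*The lower bounds give the true order for the ball, and the upper bounds give it for the cube.*

**Proof** We may assume that $D$ contains the unit ball and lies in the concentric ball of radius $r$. Let $h$ be the support function of $D$. Put
$$\tau=N^{-2},\qquad\ell_\xi(x)=h(\xi)-\xi\cdot x,\qquad l_\xi(x)=\ell_\xi(x)+\tau,$$
$$J(x)=\max_{|\xi_1|=\dots=|\xi_d|=1}\frac{|\det(\xi_1,\dots,\xi_d)|}{\big(l_{\xi_1}(x)\cdots l_{\xi_d}(x)\big)^{1/2}}.$$
Let $\Gamma$ denote the matrix with rows $\xi_j/\sqrt{l_{\xi_j}(x)}$.

We first need a pointwise estimate. For $d=2$ it is a form of Prymak's theorem [6]. The proof uses the comparison method of [4], [6] and the parabolic arcs of Dai and Prymak [16].

**Lemma 5.2** *Uniformly on $D$, $\rho_N\asymp J$.*

**Proof** Fix $x$ and maximizing vectors $\xi_j$. The body lies in the parallelepiped $\{y:0\le\ell_{\xi_j}(y)\le2r,\ j\le d\}$. Products of polynomials of degree $\lfloor N/d\rfloor$ in the variables $\ell_{\xi_j}$, together with (2.4), give $\Lambda_N(x)\ge cN^dJ(x)$.

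For the converse put $D'=(1+\tau)D$. Applying (2.2) and (2.3) along rays from the origin gives $\int_{D'}P^2\le C\int_DP^2$ for $P\in\Pi_N$.

By maximality and Cramer's rule, for every unit $\xi$ the vector $\xi/\sqrt{l_\xi(x)}$ is a combination of the rows of $\Gamma$ with coefficients in $[-1,1]$. Hence $|\xi\cdot\Gamma^{-1}w|\le\sqrt{d\,l_\xi(x)}\,|w|$. Consider the map
$$\psi(w)=(1-|w|^2)x+d^{-1/2}\Gamma^{-1}w,\qquad|w|\le\tfrac12.$$
Its values lie in $D'$, because
$$(1+\tau)h(\xi)-\xi\cdot\psi(w)\ge\tfrac34l_\xi(x)+|w|^2-|w|\sqrt{l_\xi(x)}\ge0.$$
It takes each value at most twice. Indeed, the equation $\psi(w)=y$ expresses $w$ affinely through $|w|^2$, and $|w|^2$ then satisfies a nontrivial equation of degree at most two.

The Jacobian $\det\psi'(w)$ is affine in $w$, with modulus $d^{-d/2}/J(x)$ at $w=0$. Apply the second inequality in (2.2) to the polynomial $P^2(\psi(w))\det\psi'(w)$, on a cube inscribed in $|w|\le1/2$. We obtain
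$$P^2(x)/J(x)\le CN^d\int_{D'}P^2\le CN^d\int_DP^2.\qquad∎$$

Replacing $N$ by a comparable number changes $J$ by a bounded factor. So Lemmas 2.1 and 5.2 give
$$\Delta_p\asymp\varepsilon L^{d/2}\Big(\int_DJ^{p/2}dx\Big)^{1/p},\qquad N\asymp L.\tag{5.1}$$

**Lower bounds.** Write $x=(1-s)y$ with $y\in\partial D$. Then $s\le\operatorname{dist}(x,\partial D)\le rs$. An orthonormal frame containing a normal at $y$ shows that $J(x)\ge c(s+\tau)^{-1/2}$. Hence $\int J^q$ is at least of order $1$, $\ln N$ and $N^{q-2}$ for $q<2$, $q=2$ and $q>2$ respectively.

For the unit ball, $\ell_\xi(x)\ge c(s+|\xi'|^2)$, where $\xi'$ is the component of $\xi$ orthogonal to $y$. Therefore $J(x)\le C(s+\tau)^{-1/2}$, and these orders are exact.

**Upper bounds.** We bound $J^2$ by Jacobians of bounded gradient maps, whose integrals are volumes. Put
$$F(x)=\ln\int_{R^d}e^{-\ell_\xi(x)}d\xi.$$
Up to an additive constant this is the universal barrier of Nesterov and Nemirovskii [17]. A similar use of the gradient map of a logarithmic Laplace transform appears in Klartag [18].

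*1. Derivatives of $F$.* The gradient and Hessian of $F$ are the mean and covariance of the law with density proportional to $e^{-\ell_\xi(x)}$. This is the law of $\chi u$, where $u$ is uniform on the convex body $T=\{\xi:\ell_\xi(x)\le1\}$ and $\chi$ is an independent gamma variable of shape $d+1$. Therefore
$$F''(x)[w,w]=(d+1)(d+2)\mathbf E(w\cdot u)^2-(d+1)^2(\mathbf E\,w\cdot u)^2\ge(d+1)\mathbf E(w\cdot u)^2.$$
Let $u_0$ maximize $|w\cdot u|$ on $T$. On $u_0+\frac14(T-u_0)$ this function is at least half its maximum, so $\mathbf E(w\cdot u)^2\ge c(w\cdot u_0)^2$. Also $T$ contains all the vectors $\xi/\ell_\xi(x)$ and lies in the ball of radius $1/\operatorname{dist}(x,\partial D)$. Thus
$$F''(x)[w,w]\ge c\,\frac{(\xi\cdot w)^2}{\ell_\xi^2(x)}\quad\text{for all }\xi\ne0,\qquad|\nabla F(x)|\le\frac{d+1}{\operatorname{dist}(x,\partial D)}.\tag{5.2}$$

*2. Separation of scales.* Put $t_i=2^{-i-1}$. Say that a unit vector $\xi$ has *level $i$* at $x$ if
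$$t_i<\frac{l_\xi(x)}{2r+1}\le2t_i.$$
Only the levels with $1\le2^i\le CN^2$ occur.

Let $F_i(x)=t_iF((1-t_i)x)$. For unit $\xi$ and $x\in D$,
$$t_i\le\ell_\xi((1-t_i)x)\le\ell_\xi(x)+rt_i.$$
By (5.2), $|\nabla F_i|\le d+1$ on $D$, and
$$F_i''(x)[w,w]\ge c\,\frac{(\xi\cdot w)^2}{l_\xi(x)}\quad\text{if }\xi\text{ has level }i\text{ at }x.\tag{5.3}$$

For $\mathbf i=(i_1,\dots,i_d)$, define $J_{\mathbf i}(x)$ like $J(x)$, taking the supremum only over vectors $\xi_j$ of level $i_j$. Put $J_{\mathbf i}(x)=0$ if there are no such vectors. Then $J=\max_{\mathbf i}J_{\mathbf i}$.

Let $\Psi=F_{i_1}+\dots+F_{i_d}$. By (5.3), $\Psi''(x)\ge c\,\Gamma^T\Gamma$ for each admissible choice of the $\xi_j$. Hence $J_{\mathbf i}^2\le C\det\Psi''$. Since $\Psi$ is strictly convex, $\nabla\Psi$ is injective, and so
$$\int_DJ_{\mathbf i}^2\,dx\le C\,|\nabla\Psi(D)|\le C.\tag{5.4}$$

*3. Summation.* Write $|\mathbf i|=\sum i_j$. The function $J_{\mathbf i}$ is at most $C2^{|\mathbf i|/2}$. It vanishes unless $\operatorname{dist}(x,\partial D)\le C2^{-|\mathbf i|/d}$, so its support has measure at most $C2^{-|\mathbf i|/d}$. From (5.4) and Hölder's inequality,
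$$\int_DJ_{\mathbf i}^q\le C2^{-|\mathbf i|(2-q)/(2d)}\quad(q<2),\qquad\int_DJ_{\mathbf i}^q\le C2^{|\mathbf i|(q-2)/2}\quad(q\ge2).$$
Summing over $\mathbf i$, we bound $\int J^q$ by $C$, $C(\ln N)^d$ and $CN^{d(q-2)}$ for $q<2$, $q=2$ and $q>2$ respectively.

For the cube $[-1,1]^d$, the coordinate directions give $J\ge\prod(1-|x_j|+\tau)^{-1/2}$, so these orders are attained. The theorem follows from (5.1). ∎

**Remark 5.1** For a convex body the measures $\Lambda_N\,dx/\dim\Pi_N$ converge weakly to the pluripotential equilibrium measure [19]. Our bound on $I_q$ therefore shows that the equilibrium density of every real convex body belongs to $L_q$ for all $q<2$.

**Remark 5.2** Cusps can lower the exponent. Let $D=\{0\le x_1\le1,\ |x_2|\le x_1^k\}$ with $k>1$. Test (2.1) with polynomials in $x_1$ alone. The Christoffel function of the Jacobi weight $x_1^k$ [10] gives $\Lambda_N\ge cN^{2k+2}$ on the part $x_1\le N^{-2}$, whose area is of order $N^{-2k-2}$. By Lemma 2.1, the rate $\varepsilon L$ fails for $p>2+2/k$.

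## 6 Plane convex regions and the entropy of curvature

For $d=2$, Theorem 5.1 leaves the power of $\ln L$ between $1/4$ and $1/2$. We now determine the risk exactly in order.

Let $\sigma$ be arc length on $\partial D$. Let $\kappa$ be the curvature measure, so that $\kappa(\gamma)$ is the angle filled by the outer normals at the points of the arc $\gamma$. At all but countably many $y\in\partial D$ there is a unique outer unit normal $e(y)$. Put
$$m_s(y)=\max_{|\xi|=1}\frac{\det(\xi,e(y))^2}{\ell_\xi(y)+s},\qquad H(s)=\int_{\partial D}m_s\,d\sigma.$$

**Theorem 6.1** *Let $D\subset R^2$ be a convex body. Then*
$$\Delta_4\asymp\varepsilon L\Big(\int_{L^{-2}}^1H(s)\frac{ds}s\Big)^{1/4}.\tag{6.1}$$
*The least possible order, $\Delta_4\asymp\varepsilon L(\ln L)^{1/4}$, occurs if and only if*
$$d\kappa=k\,d\sigma\quad\text{with}\quad\int_{\partial D}k\ln(1+k)\,d\sigma<\infty.\tag{6.2}$$
*Otherwise the ratio of $\Delta_4$ to this order tends to infinity. If $D$ has a corner, then $\Delta_4\asymp\varepsilon L(\ln L)^{1/2}$. Every power of $\ln L$ between $1/4$ and $1/2$ occurs for some $D$.*

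**Proof** We keep the normalization of Section 5.

**1. The formula.** For $x=(1-s)y$ we have $l_\xi(x)\asymp\ell_\xi(y)+s+\tau$. Take one of the two vectors in the definition of $J$ equal to $e=e(y)$. This gives $J^2(x)\ge c\,m_{s+\tau}(y)/(s+\tau)$. The reverse inequality follows from
$$|\det(\xi_1,\xi_2)|\le|\det(\xi_1,e)|+|\det(\xi_2,e)|.$$
Since $dx\asymp(1-s)\,ds\,d\sigma(y)$ and $m_{2s}\asymp m_s$, (5.1) gives (6.1).

**2. A maximal function.** As $s\downarrow0$, $m_s$ increases to a limit $m_0$. Let $\kappa^*(y)=\sup\kappa(\gamma)/\sigma(\gamma)$, the supremum being taken over closed arcs containing $y$. We claim that $m_0\asymp\kappa^*$ wherever the normal is unique.

Let $\xi$ make an angle $\theta\in(0,\pi)$ with $e(y)$. Follow the boundary from $y$, in the direction in which the normal turns towards $\xi$, up to a point with normal $\xi$. Along this arc
$$\ell_\xi(y)=\int\sin(\theta-\phi)\,d\sigma,\tag{6.3}$$
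where $\phi\in[0,\theta]$ is the angle between the current normal and $e(y)$. The part with $\phi\le\theta/2$ has length at least $\theta/(2\kappa^*(y))$, and on it the integrand is at least $\frac12\sin\theta$. Hence $\sin^2\theta/\ell_\xi(y)\le4\kappa^*(y)$, that is, $m_0\le4\kappa^*$.

Conversely, let $\gamma$ be a closed arc with endpoint $y$, and take $\theta=\min(\kappa(\gamma),\pi/2)$. The corresponding $\xi$ is a normal at a point of $\gamma$. By (6.3), $\ell_\xi(y)\le\sigma(\gamma)\sin\theta$. Thus
$$m_s(y)\ge c\,\frac{\kappa^2(\gamma)}{\sigma(\gamma)\kappa(\gamma)+s}.\tag{6.4}$$
Let $s\to0$ and split a general arc at $y$. This proves the claim.

**3. The criterion.** By monotone convergence,
$$\frac1{2\ln L}\int_{L^{-2}}^1H(s)\frac{ds}s\longrightarrow\int m_0\,d\sigma\asymp\int\kappa^*d\sigma,$$
whether the limit is finite or not.

Suppose $\kappa$ has a singular part. For large $t$, the maximal dyadic arcs of mean density above $t$ carry all of that part and have mean density at most $2t$. Then $\sigma\{\kappa^*>t\}\ge c/t$, so $\kappa^*$ is not integrable.

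If $d\kappa=k\,d\sigma$, Stein's theorem [20] says that the maximal function $\kappa^*$ is integrable exactly when $k\ln(1+k)$ is. This proves the criterion (6.2) and the statement following it.

**4. Corners and intermediate powers.** A corner is an atom of $\kappa$. At arc distance $u$ from it, (6.4) gives $m_s\ge c/(u+s)$. Hence $H(s)\ge c\ln(1/s)$, and (6.1) matches the upper bound of Theorem 5.1.

Finally let $0<a<1$. Take a convex body whose curvature, as a function of arc length $u$, equals $|u|^{-1}(\ln(1/|u|))^{a-2}$ near $u=0$ and is bounded elsewhere. Near zero,
$$\kappa([0,|u|])\asymp(\ln(1/|u|))^{a-1},\qquad\kappa^*(u)\asymp|u|^{-1}(\ln(1/|u|))^{a-1}.$$
We have $m_s\le\min(4\kappa^*,1/s)$ everywhere, and (6.4) gives $m_s\ge c\kappa^*$ for small $|u|\ge\sqrt s$. Therefore $H(s)\asymp(\ln(1/s))^a$ as $s\to0$, and $\Delta_4\asymp\varepsilon L(\ln L)^{(1+a)/4}$. ∎

**Remark 6.1** I do not know whether a nonconvex Lipschitz region can lose the rate $\varepsilon L^{d/2}$ before $p=4$, or whether Theorem 4.1 extends to all sets of positive measure in higher dimensions. The value of $\gamma$ obtained in Theorem 3.1 is not claimed to be the best possible.
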